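\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{microtype,booktabs,array,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\setlist{nosep,leftmargin=1.7em}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\e}{\mathrm e}
\newcommand{\E}{\mathbb E}
\newcommand{\Base}{\mathsf{Base}}
\newcommand{\Blk}{\mathsf{Blk}}
\newcommand{\Poi}{\operatorname{Poi}}

\title{\textbf{The Overlapping Form of the Frein--L\'ev\^eque--Seb\H{o} Conjecture Is False}\\[0.4em]
\large Sharp Storage for Conjunction Queries at Large Read Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

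\begin{document}
\maketitle

\begin{abstract}
A family of subsets of $[N]$ is an $r$-base if every subset is a union of at most $r$ of its members, with overlaps allowed. Caching the members as conjunctions lets a learner answer every conjunction of $N$ facts in $r$ reads. Frein, L\'ev\^eque, and Seb\H{o}, extending a question of Erd\H{o}s, conjectured that the power sets of $r$ balanced disjoint blocks form a smallest $r$-base. That family has at least $r(2^{N/r}-1)$ members. We disprove the conjecture for every $r\ge36$ and every $N\ge Cr$, where $C$ is an absolute constant. When $r$ and $N/r$ both tend to infinity, the minimum size is $(1+o(1))(r/\e)2^{N/r}$. In the same limit, this is the optimal number of bits for exact deterministic conjunction queries, even with arbitrary stored functions and adaptive reads. For a fixed cell alphabet of size $q$, the optimum is smaller by the factor $q-1$. Again in that limit, among bases of asymptotically minimum size, the optimal worst-case update changes $(\ln2/\e+o(1))2^{N/r}$ cached bits. The construction is probabilistic. It does not contradict the form of the conjecture that requires disjoint unions, and it leaves Erd\H{o}s's case $r=2$ open.
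\end{abstract}

\tableofcontents

\section{The cost of dividing content into blocks}
\label{sec:intro}

Our main result gives the size of the smallest family from which every subset of $[N]=\{1,\ldots,N\}$ can be assembled as a union of at most $r$ members. When $r$ and $N/r$ are both large, that size is
\[
 (1+o(1))\,\frac r\e\,2^{N/r}.
\]
The conjectured value is larger by a factor of at least $\e-o(1)$. The same expression is the least number of bits with which a deterministic learner can answer every conjunction of $N$ acquired facts exactly, in $r$ reads.

A small case shows the connection. A learner with four possible facts keeps one bit for each of the sets
\[
 \{1\},\ \{2\},\ \{1,2\},\qquad \{3\},\ \{4\},\ \{3,4\},
\]
recording whether all facts in that set have been acquired. Any request is a union of at most two cached sets, so two reads answer it. In general one divides $[N]$ into $r$ blocks whose sizes $N_1,\ldots,N_r$ differ by at most one, and caches every nonempty subset of every block. The number of cached sets is
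\begin{equation}
 \Blk(N,r)=\sum_{i=1}^r(2^{N_i}-1)\ \ge\ r\,(2^{N/r}-1).
 \label{eq:block}
\end{equation}

This design wastes most combinations of its cells. With equal blocks, $r$ random cells come from $r$ different blocks with probability $r!/r^r=\e^{-(1-o(1))r}$. If every choice of $r$ cells served a different request, a cache about $\e$ times smaller would suffice. Overlap makes this conceivable. When each element enters each of $r$ independent sets with probability $1-2^{-1/r}$, the union of the sets is exactly uniform.

Independent sampling alone does not give a base at that cost. A random family with $\lambda2^N$ subfamilies of size $r$ misses about an $\e^{-\lambda}$ fraction of the requests. Serving all of them calls for $\lambda$ of order $N$. The resulting factor $N^{1/r}$ in storage is unbounded for every fixed $r$.

We remove the dependence on $N$ in three steps. First, we split the ground set into parts and deliberately overcover each part, so that almost every subset of a part has many representations. Second, we spend the resulting choices on covering a few additional elements, which recovers nearly all of the excess. This step depends only on boundedly many labels, so it can be guaranteed for all requests simultaneously. Third, each remaining failure is witnessed on fewer than $N/r$ elements, and a small block cache repairs it. The outcome is an exact base with $\lambda$ polynomial in $r$.

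\subsection{Contribution and relation to earlier bounds}

Erd\H{o}s asked for the smallest family whose pairwise unions give all subsets; see F\"uredi and Katona (2006). Frein, L\'ev\^eque, and Seb\H{o} (2008) conjectured that $\Blk(N,r)$ is optimal for all $N$ and $r$, both when the unions must be disjoint and when they may overlap. They proved special cases, including $N\le3r$. For disjoint unions, Ellis (2009) proved the lower bound $(1-o(1))r2^{N/r}$ for each fixed $r$. Ellis and Sudakov (2011) proved the exact disjoint statement for $r=2$ and large $N$, and for each larger $r$ when $N$ is a large multiple of $r$. Our results show that the two forms of the problem have different answers.

Wu (2026) studies the learning task with arbitrary encodings and adaptive reads. Theorem~3.1 of that article locates the optimal storage between $(r/\e)2^{N/r}$ and the block construction, leaving a factor of up to $2\e$. Its Theorem~4.2 leaves a factor of up to $4\e$ for cells of several bits. We show that both lower bounds are asymptotically exact when $r$ and $N/r$ grow and the cell size is fixed.

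The results answer three questions.
\begin{enumerate}[leftmargin=*,itemsep=3pt]
\item \emph{Are disjoint blocks optimal?} Theorem~\ref{thm:conjecture} gives a strictly smaller base whenever $r\ge36$ and $N\ge Cr$.
\item \emph{What is the true storage cost?} Theorem~\ref{thm:sharp} determines it asymptotically as $r,N/r\to\infty$. Corollary~\ref{cor:fixed} treats a fixed $r\ge36$ and gives the coefficient $r/\e+\Theta(\log r)$.
\item \emph{Does the saving make updates more expensive?} Theorem~\ref{thm:update} determines, as $r,N/r\to\infty$, the optimal update cost among bases of asymptotically minimum size. It is at most about $51\%$ of the block cost.
\end{enumerate}
Table~\ref{tab:tools} separates the borrowed ideas from their use here.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{.47\linewidth}>{\raggedright\arraybackslash}p{.47\linewidth}@{}}
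\toprule
Earlier idea or theorem & Use in this article\\
\midrule
Half-filled superimposed codes (Bloom, 1970); Poisson approximation (Arratia, Goldstein, \& Gordon, 1989) & A truncated count of union representations at constant covering density\\
\addlinespace
Random functions disperse independent weak sources (Chor \& Goldreich, 1988) & A disperser computed as a union of $r$ separate tables, which turns surplus representations into covered elements\\
\addlinespace
A small starting cover selects among complementary families, as for linear covering codes (Davydov et al., 2011) & A short part of the request selects the $r$ types of cached set that will represent it\\
\addlinespace
Product repair of an almost complete cover (Krivelevich, Sudakov, \& Vu, 2003) & A block cache for requests that are exceptional on a short part\\
\addlinespace
The dimension bound for bounded reads (Wu, 2026) & Optimality among all exact deterministic encodings\\
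\bottomrule
\end{tabular}
\caption{Sources of the ingredients and the role of each in the proofs.}
\label{tab:tools}
\end{table}

\subsection{Scope of the claims}

Unions may overlap throughout. We make no claim about the conjecture for disjoint unions, or about optimality of blocks when $2\le r\le35$. The threshold $36$ is not optimized, and the absolute constant $C$ is not computed.

The bases are obtained by the probabilistic method. Once a base is fixed, its learner is deterministic and makes no errors. As usual for probe complexity, computation and the fixed program are free. In particular, we give no efficient algorithm for decomposing a request.

The storage lower bound covers every exact deterministic learner. The update lower bound is narrower: it covers learners that cache the conjunctions of a base of asymptotically minimum size.

\section{Bases, caches, and their resources}
\label{sec:model}

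\subsection{The task and its union bases}

Let $1\le r\le N$. A learner acquires a set $X\subseteq[N]$ one element at a time, starting from the empty set. Between acquisitions it must decide, for any request $S\subseteq[N]$, whether $S\subseteq X$. This is the compound-query task of Wu (2026, Section~3), where the elements are independent exclusions established by negative examples.

Everything retained about the evidence occupies $s$ cells with $q\ge2$ values each. A query is deterministic, exact, and read-only, and reads at most $r$ cells, possibly adaptively. The state may depend on the order of acquisition. Let $s_q^*(N,r)$ be the least possible $s$.

A family $\mathcal G\subseteq2^{[N]}$ is an \emph{$r$-base} if every subset of $[N]$ is a union of at most $r$ members of $\mathcal G$. The empty union is allowed. Let $\Base(N,r)$ be the least size of an $r$-base. The overlapping form of the Frein--L\'ev\^eque--Seb\H{o} conjecture is the identity
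\[
 \Base(N,r)=\Blk(N,r).
\]
Write $\Delta(\mathcal G)$ for the largest number of members that contain one element. A \emph{chain} is a family totally ordered by inclusion.

\begin{proposition}[From bases to learners]
\label{prop:cache}
Suppose an $r$-base $\mathcal G$ is a union of $s$ chains, each with at most $q-1$ sets. Then $s_q^*(N,r)\le s$, by a learner with nonadaptive reads whose state depends only on $X$. If $q=2$ and each member has its own cell, the worst-case number of cells changed by one acquisition is $\Delta(\mathcal G)$.
\end{proposition}
\begin{proof}
For each chain, store the number of its sets contained in $X$. This number lies in $\{0,\ldots,q-1\}$ and determines which sets of the chain are contained in $X$. To answer $S$, take a fixed expression of $S$ as a union of at most $r$ members and read their cells. Every singleton belongs to $\mathcal G$. An update can therefore recover $X$ from the cells, add the new element, and recompute them.

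With one bit per member, acquiring $v$ can change only the bits of members containing $v$. All of those bits change when $v$ is the last element acquired.
\end{proof}

\subsection{The dimension bound}

The next bound is the one in Wu (2026, Theorems~3.1 and~4.1). We include its short proof.

\begin{proposition}[Storage lower bound]
\label{prop:lower}
For all $1\le r\le N$ and $q\ge2$,
\[
 (q-1)\,s_q^*(N,r)\ge\frac r\e\,2^{N/r}.
\]
For fixed $r$ and $N\to\infty$, the coefficient $r/\e$ can be replaced by $(r!)^{1/r}-o(1)$. Both lower bounds also hold for $\Base(N,r)$.
\end{proposition}
\begin{proof}
Take a learner with $s$ cells, put $\sigma=(q-1)s$, and choose one reachable state for each $X$. A decision tree of depth $r$ is a real linear combination of products of at most $r$ indicators, each asserting that a different cell holds a specified nonzero value. There are at most $\sum_{j\le r}\sigma^j/j!$ such products. The $2^N$ functions $X\mapsto\mathbf1\{S\subseteq X\}$ are linearly independent, because their matrix is unitriangular when sets are ordered by size. Hence
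\[
 2^N\le\sum_{j=0}^r\frac{\sigma^j}{j!}.
\]
Different sets $X$ need different states, so $2^\sigma\ge q^s\ge2^N$ and $\sigma\ge N\ge r$. The sum is therefore at most $(\sigma/r)^r\sum_{j\le r}r^j/j!\le(\e\sigma/r)^r$. For fixed $r$ and $N\to\infty$, it equals $(1+o(1))\sigma^r/r!$. Finally, $\Base(N,r)\ge s_2^*(N,r)$ by Proposition~\ref{prop:cache}.
\end{proof}

\section{Covering every request at a fixed read budget}
\label{sec:construction}

Fix integers $r\ge2$ and $d\ge1$, and put
\[
 p=1-2^{-1/r}\le\frac{\ln2}{r}.
\]
A \emph{$p$-random} subset contains each element independently with probability $p$. The union of $r$ independent $p$-random subsets is uniformly distributed. The parameter $d$ is a chain length and serves only for nonbinary cells. The results on $\Base(N,r)$ use $d=1$.

\subsection{Representations by random sets}

Let $V$ have size $c$, with $c$ large. A \emph{random $d$-chain} on $V$ is obtained from independent uniform variables $\xi_v\in[0,1]$, $v\in V$, by setting
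\[
 A^i=\{v\in V:\xi_v\le p_i\},\qquad p_i=p+(i-1)c^{-3/4},\qquad i\in[d].
\]
For $d=1$ this is a single $p$-random set.

Let $\mathcal E$ be an $r$-uniform hypergraph, and give each of its vertices $x$ an independent random $d$-chain $A_x^1\subseteq\cdots\subseteq A_x^d$. A \emph{representation} of $S\subseteq V$ is an edge $E\in\mathcal E$ together with levels $\iota:E\to[d]$ such that $\bigcup_{x\in E}A_x^{\iota(x)}=S$. Call $S$ \emph{typical} if $\bigl||S|-c/2\bigr|\le c^{2/3}$. All but an $o(1)$ fraction of the subsets of $V$ are typical.

\begin{lemma}[A Poisson supply of representations]
\label{lem:poisson}
Fix $r\ge2$, $d\ge1$, and $\lambda>0$. Suppose that, as $c\to\infty$, the hypergraph $\mathcal E$ has $O(2^{c/r})$ vertices and $|\mathcal E|d^r2^{-c}\to\lambda$. For each typical $S$ one can select, as a function of the chains, representations of $S$ on pairwise disjoint edges, so that their number is within $o(1)$ of $\Poi(\lambda)$ in total variation. The error is uniform over typical $S$.
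\end{lemma}

Appendix~\ref{app:poisson} contains the proof. A truncation is needed there, because rare representations contribute as much to the second moment as the typical ones.

\subsection{Surplus representations cover additional elements}

Let $a,L,m$ be positive integers and let $H$ be a set of size $h$. A \emph{matching} is a list of $a$ vectors in $[L]^r$, no two of which agree in any coordinate. Call tables $G_1,\ldots,G_r:[L]^m\to2^H$ \emph{absorbing} if, for all matchings $\mathcal M_1,\ldots,\mathcal M_m$ and every $T\subseteq H$, there are vectors $y^j\in\mathcal M_j$ with
\begin{equation}
 \bigcup_{x=1}^rG_x(y^1_x,\ldots,y^m_x)=T.
 \label{eq:absorb}
\end{equation}

\begin{lemma}[Random tables are absorbing]
\label{lem:absorb}
If all table entries are independent $p$-random subsets of $H$, the tables fail to be absorbing with probability at most
\[
 2^hL^{arm}\exp(-a^m2^{-h}).
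\]
\end{lemma}
\begin{proof}
Fix the matchings and $T$. Two different choices of $(y^1,\ldots,y^m)$ differ in some $y^j$. By the matching property, they then consult different entries of \emph{every} table. The $a^m$ unions in~\eqref{eq:absorb} are thus independent and uniform on $2^H$. They all differ from $T$ with probability $(1-2^{-h})^{a^m}\le\exp(-a^m2^{-h})$. There are at most $L^{arm}$ choices of the matchings and $2^h$ choices of $T$.
\end{proof}

The number of available choices is the product $a^m$, whereas the description of the matchings has only $arm\log_2L$ bits. Nearly the whole product can therefore be spent on covering $H$.

\subsection{Exceptions on a short part are cheap to repair}

\begin{lemma}[Repair]
\label{lem:repair}
Fix $r\ge2$, $d\ge1$, and $0<\rho<1$. Let $V\subseteq[N]$ satisfy $N/r-|V|\to\infty$, and let $\mathcal U\subseteq2^V$ have at most $\rho2^{|V|}$ members. There are at most
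\[
 \bigl(2r\rho^{1/r}+o(1)\bigr)\frac{2^{N/r}}d
\]
chains, each with at most $d$ sets, such that every $S\subseteq[N]$ with $S\cap V\in\mathcal U$ is a union of at most $r$ of their sets.
\end{lemma}
\begin{proof}
Put $n=\lceil(N+\log_2\rho)/r\rceil$. Choose $r-1$ disjoint $n$-element sets outside $V$, and let $W$ be the rest of $[N]\setminus V$. This is possible for large $N$, and $|W|\ge N/r-|V|-r\to\infty$. Take the power sets of the $r-1$ chosen sets, together with
\[
 \{U\cup Y:U\in\mathcal U,\ Y\subseteq W\}.
\]
Each required $S$ is a union of one set from each of these $r$ families. The last family has at most $\rho2^{N-(r-1)n}\le2^n$ members, and $2^n\le2\rho^{1/r}2^{N/r}$.

The power set of a $k$-element set can be partitioned into $\binom k{\lfloor k/2\rfloor}=o(2^k)$ chains (de Bruijn, van Ebbenhorst Tengbergen, \& Kruyswijk, 1951). Cutting them gives $(1/d+o(1))2^k$ chains with at most $d$ sets each. Apply this to the $r-1$ power sets, and to $2^W$ once for each $U\in\mathcal U$.
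\end{proof}

\subsection{The base and its degrees in one theorem}

Define
\[
 \Gamma_r=\bigl(125\,r^7(\ln r)^2\,r!\bigr)^{1/r}.
\]
Stirling's formula gives $\Gamma_r=r/\e+O(\log r)$.

\begin{theorem}[Small bases for a fixed read budget]
\label{thm:construction}
Fix $r\ge36$ and $d\ge1$. As $N\to\infty$, there is an $r$-base $\mathcal G$ of $[N]$ that is a union of at most
\begin{equation}
 \Bigl(\Gamma_r+\frac3r+o(1)\Bigr)\frac{2^{N/r}}d
 \label{eq:size}
\end{equation}
chains, each with at most $d$ sets. For $d=1$ it can be chosen so that, in addition,
\begin{equation}
 \Delta(\mathcal G)\le\Bigl(\frac{\Gamma_r\ln2+3}r+o(1)\Bigr)2^{N/r}.
 \label{eq:degree}
\end{equation}
\end{theorem}

\begin{proof}
\emph{Parameters.} The following quantities depend only on $r$:
\begin{gather*}
 m=r+1,\qquad a=r^4,\qquad L=r^7,\qquad \lambda=\frac a{1-1/r},\qquad \lambda_0=3r\ln r,\\
 \delta=\e^{-\lambda_0}=r^{-3r},\qquad \Lambda=7.2\,r^6\ln r,\qquad h=\lfloor\log_2(a^m/\Lambda)\rfloor.
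\end{gather*}
Thus $\Lambda\le a^m2^{-h}<2\Lambda$. For $r\ge36$,
\[
 \ln(2^hL^{arm})+\lambda_0\le(4m+7r^5m+3r)\ln r\le\Lambda,
\]
so the failure probability in Lemma~\ref{lem:absorb} is at most $\delta$.

Partition $[N]$ into $H,V_0,V_1,\ldots,V_m$, where $|H|=h$, $|V_0|=\lfloor\sqrt N\rfloor$, and the sizes of $V_1,\ldots,V_m$ differ by at most one. Put
\[
 t=\Bigl\lceil\frac{(r!\,\lambda_02^{|V_0|})^{1/r}}d\Bigr\rceil,
 \qquad
 M_j=\bigl\lceil(\lambda2^{|V_j|})^{1/r}\bigr\rceil\quad(j\in[m]).
\]

\emph{The main family.} For each \emph{type} $x\in[t]$, draw the following objects, with all draws independent:
\begin{itemize}
\item a random $d$-chain $A_x^1\subseteq\cdots\subseteq A_x^d$ on $V_0$;
\item for each $j\in[m]$ and $z\in[M_j]$, a $p$-random set $B_{x,j,z}\subseteq V_j$ and a uniform label $\ell_{x,j,z}\in[L]$;
\item a table $G_x:[L]^m\to2^H$ with independent $p$-random entries.
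\end{itemize}
For each type $x$, level $i\in[d]$, and indices $z_j\in[M_j]$, the main family contains
\begin{equation}
 A_x^i\ \cup\ \bigcup_{j=1}^mB_{x,j,z_j}\ \cup\ G_x(\ell_{x,1,z_1},\ldots,\ell_{x,m,z_m}).
 \label{eq:member}
\end{equation}
Varying only $i$ gives a chain. The part inside $H$ is determined by the other choices and contributes no factor to the count. The number of chains is therefore at most
\begin{equation}
 t\prod_{j=1}^mM_j
 =\frac{1+o(1)}d\bigl(r!\,\lambda_0\lambda^m2^{N-h}\bigr)^{1/r}
 \le(\Gamma_r+o(1))\frac{2^{N/r}}d.
 \label{eq:main-count}
\end{equation}
For the last step, $(1-1/r)^{-(r+1)}\le2.84$ when $r\ge36$, and hence
\[
 \lambda_0\lambda^m2^{-h}\le3r\ln r\cdot2.84\cdot2\Lambda\le125\,r^7(\ln r)^2.
\]

\emph{Requests covered by the main family.} Let $S_0\subseteq V_0$. If $S_0$ is a union of chain members from $r$ distinct types, choose the first such representation in a fixed order, and let $P(S_0)$ be its set of types. This choice depends only on the chains on $V_0$. For $j\in[m]$ and $S_j\subseteq V_j$, call the pair $(S_0,S_j)$ \emph{good} if:
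\begin{enumerate}[label=(\alph*)]
\item $P=P(S_0)$ is defined;
\item the $r$ tables $(G_x)_{x\in P}$ are absorbing;
\item there are $a$ expressions $S_j=\bigcup_{x\in P}B_{x,j,z_x}$ whose label vectors $(\ell_{x,j,z_x})_{x\in P}$ form a matching.
\end{enumerate}

Let $S\subseteq[N]$, put $S_j=S\cap V_j$, and suppose that $(S_0,S_j)$ is good for every $j\in[m]$. Condition (c) supplies $m$ matchings. By (b), we can select one vector from each so that the corresponding table entries have union $S\cap H$. Let $(z_{x,j})_{x\in P}$ be the expression of $S_j$ that produced the $j$th selected vector. For each $x\in P$, take the member~\eqref{eq:member} with indices $z_{x,1},\ldots,z_{x,m}$ and with the level used to represent $S_0$. The union of these $r$ members agrees with $S$ on $V_0$, on every $V_j$, and on $H$. It therefore equals $S$.

\emph{Few pairs are bad.} Fix typical sets $S_0\subseteq V_0$ and $S_j\subseteq V_j$. Apply Lemma~\ref{lem:poisson} to the complete $r$-uniform hypergraph on $[t]$. Since $\binom trd^r2^{-|V_0|}\to\lambda_0$, condition (a) fails with probability at most $\delta+o(1)$.

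Now condition on the chains on $V_0$, and suppose that (a) holds. All other draws retain their original law. Condition (b) fails with probability at most $\delta$.

For (c), apply Lemma~\ref{lem:poisson} with chain length one to the complete $r$-partite hypergraph with parts $\{x\}\times[M_j]$, $x\in P$. Here $M_j^r2^{-|V_j|}\to\lambda$. We obtain an asymptotically $\Poi(\lambda)$ number of representations of $S_j$ on disjoint edges. They are selected without reference to the labels, so their label vectors are independent and uniform in $[L]^r$.

Examine these vectors in order, and keep each one that agrees in no coordinate with a vector already kept. While fewer than $a$ have been kept, the next is kept with conditional probability at least $1-ra/L=1-r^{-2}$. Thinning $\Poi(\lambda)$ at this rate gives mean $\lambda(1-r^{-2})=r^4+r^3$. The Chernoff bound $\Pr(\Poi(\mu)\le\mu-y)\le\e^{-y^2/(2\mu)}$ gives
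\[
 \Pr\bigl(\Poi(r^4+r^3)<r^4\bigr)
 \le\exp\Bigl(-\frac{r^6}{2(r^4+r^3)}\Bigr)
 \le\e^{-r^2/3}\le\delta,
\]
because $r\ge9\ln r$ for $r\ge36$. Thus (c) fails with probability at most $\delta+o(1)$.

Let $\mathcal U_j\subseteq2^{V_0\cup V_j}$ consist of the sets $S_0\cup S_j$ whose pair is not good. Atypical pairs have density $o(1)$, so the expected density of $\mathcal U_j$ is at most $3\delta+o(1)$. Apply Markov's inequality to the sum of the $m$ densities. With probability at least $1/4-o(1)$, every $\mathcal U_j$ has density at most
\[
 \rho=4m\delta<1.
\]

\emph{Repair.} Suppose that this event occurs. We have $|V_0\cup V_j|=N/(r+1)+O(\sqrt N)$, so Lemma~\ref{lem:repair} applies to each $\mathcal U_j$. Add all $m$ repair families. Every request is now covered, by the main family if all its pairs are good and by a repair family otherwise. The total coefficient of $2^{N/r}/d$ in the repairs is at most
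\begin{equation}
 2rm\rho^{1/r}+o(1)=\frac{2(r+1)}{r^2}(4r+4)^{1/r}+o(1)\le\frac3r+o(1).
 \label{eq:repair-count}
\end{equation}
Together with~\eqref{eq:main-count}, this proves~\eqref{eq:size}.

\emph{Degrees.} Let $d=1$ and $v\in[N]$. Let $Y_{x,v}\in[0,1]$ be the fraction of index tuples $(z_1,\ldots,z_m)$ for which the member~\eqref{eq:member} of type $x$ contains $v$. These variables are independent across types and have mean $p$. Hoeffding's (1963) inequality bounds by $\exp(-2t/N^2)$ the probability that their average exceeds $p+1/N$. Since $t$ grows exponentially in $\sqrt N$, with probability $1-o(1)$ this happens for no $v$. Some outcome therefore satisfies both this condition and the density bounds. In that outcome each element lies in at most $(p\Gamma_r+o(1))2^{N/r}$ members of the main family. Adding the entire repair count~\eqref{eq:repair-count} and using $p\le(\ln2)/r$ proves~\eqref{eq:degree}.
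\end{proof}

The parts $V_j$ do not play the role of blocks in the block cache. A typical member of the main family meets every $V_j$, and all $r$ members used for a request help to cover each of them. The parts serve only to confine exceptions.

\section{The sharp storage curve}
\label{sec:sharp}

\subsection{Fixed and growing read budgets}

\begin{corollary}[The coefficient at a fixed read budget]
\label{cor:fixed}
Fix $r\ge36$ and $q\ge2$. As $N\to\infty$, every limit point of
\[
 \frac{\Base(N,r)}{2^{N/r}}
 \qquad\text{and of}\qquad
 \frac{(q-1)s_q^*(N,r)}{2^{N/r}}
\]
lies between $(r!)^{1/r}$ and $\Gamma_r+3/r$. Both endpoints are $r/\e+\Theta(\log r)$.
\end{corollary}
\begin{proof}
Proposition~\ref{prop:lower} gives the lower endpoint. For the upper endpoint, use Theorem~\ref{thm:construction} with $d=1$ and with $d=q-1$, followed in the second case by Proposition~\ref{prop:cache}. Stirling's formula gives the last assertion.
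\end{proof}

To let $r$ grow with $N$, we place bases of bounded order on disjoint ground sets. For an integer $r_0\ge36$, put
\[
 \gamma(r_0)=\max_{r_0\le k<2r_0}\frac{2^{1/k}(\Gamma_k+3/k)}k,
 \qquad
 \eta(r_0)=\max_{r_0\le k<2r_0}\frac{2^{1/k}(\Gamma_k\ln2+3)}k.
\]
As $r_0\to\infty$, these tend to $1/\e$ and $(\ln2)/\e$, respectively.

\begin{lemma}[A bound uniform in the read budget]
\label{lem:uniform}
Fix $r_0\ge36$, $d\ge1$, and $\varepsilon>0$. There is a constant $C_0$ such that, whenever $r\ge r_0$ and $N\ge C_0r$, some $r$-base $\mathcal G$ of $[N]$ is a union of at most $(\gamma(r_0)+\varepsilon)\,r2^{N/r}/d$ chains with at most $d$ sets each. For $d=1$ one can also require $\Delta(\mathcal G)\le(\eta(r_0)+\varepsilon)2^{N/r}$.
\end{lemma}
\begin{proof}
Write $r=\sum_ik_i$ with $r_0\le k_i<2r_0$. Partition $[N]$ into parts of sizes $n_i$ with $|n_i-Nk_i/r|<1$, so that
\[
 2^{n_i/k_i}\le2^{1/k_i}2^{N/r}.
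\]
On part $i$, take the $k_i$-base of Theorem~\ref{thm:construction}. The union of these families is an $r$-base, since a request can be represented separately on each part. The $k_i$ range over a fixed finite set, and every $n_i$ tends to infinity with $N/r$. The error terms in~\eqref{eq:size} and~\eqref{eq:degree} are therefore uniformly small once $N/r$ is large. The numbers of chains add, while the degree of an element is determined within its own part.
\end{proof}

\begin{theorem}[Asymptotically exact storage]
\label{thm:sharp}
Fix $q\ge2$. If $r\to\infty$ and $N/r\to\infty$, at arbitrary relative rates, then
\[
 \Base(N,r)=(1+o(1))\frac r\e\,2^{N/r},
 \qquad
 s_q^*(N,r)=(1+o(1))\frac r{\e(q-1)}\,2^{N/r}.
\]
The second value is attained with nonadaptive reads and a state that depends only on the acquired set.
\end{theorem}
\begin{proof}
The lower bounds are Proposition~\ref{prop:lower}. Lemma~\ref{lem:uniform} with $d=1$ shows that the upper limit of $\Base(N,r)/(r2^{N/r})$ is at most $\gamma(r_0)+\varepsilon$, for every $r_0\ge36$ and $\varepsilon>0$. It is thus at most $1/\e$. For $s_q^*$, repeat the argument with $d=q-1$ and apply Proposition~\ref{prop:cache}.
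\end{proof}

In this limit, arbitrary stored functions, adaptive reads, and dependence on the acquisition history give no leading-order saving over cached conjunctions.

\subsection{The range in which the conjecture fails}

\begin{theorem}[Disjoint blocks are not optimal]
\label{thm:conjecture}
There is an absolute constant $C$ such that
\[
 \Base(N,r)<\Blk(N,r)\qquad\text{whenever } r\ge36\text{ and }N\ge Cr.
\]
If $r\to\infty$ and $N/r\to\infty$, then $\Base(N,r)\le(1/\e+o(1))\Blk(N,r)$.
\end{theorem}
\begin{proof}
The bound $k!\le\sqrt{2\pi k}\,(k/\e)^k\e^{1/(12k)}$ gives $2^{1/k}\Gamma_k/k\le\e^{-\phi(k)/k}$, where
\[
 \phi(k)=k-\tfrac12\ln(2\pi k)-\frac1{12k}-\ln250-7\ln k-2\ln\ln k.
\]
For $k\ge36$, its derivative is at least $1-7.5/k-2/(k\ln k)>0$. Moreover,
\[
 \phi(36)>36-2.711-0.003-5.522-25.085-2.553>0.12.
\]
Consequently, for every $k\ge36$,
\[
 \frac{2^{1/k}(\Gamma_k+3/k)}k
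 \le\e^{-0.12/k}+\frac{3.06}{k^2}
 \le1-\frac{0.11}k+\frac{0.09}k<1.
\]
Hence $\gamma(36)<1$. Apply Lemma~\ref{lem:uniform} with $r_0=36$, $d=1$, and $\varepsilon=(1-\gamma(36))/2$. For $r\ge36$ and $N\ge C_0r$ it gives $\Base(N,r)\le(1-\varepsilon)r2^{N/r}$. By~\eqref{eq:block}, this is less than $\Blk(N,r)$ once $2^{N/r}>1/\varepsilon$. The final assertion follows from Theorem~\ref{thm:sharp} and~\eqref{eq:block}.
\end{proof}

Some condition of the form $N\ge Cr$ is necessary, since the conjecture holds for $N\le3r$ (Frein et al., 2008).

\section{Maintenance at minimum storage}
\label{sec:update}

By Proposition~\ref{prop:cache}, the worst-case update of a binary conjunction cache changes $\Delta(\mathcal G)$ bits. For the block cache this number is $2^{\lceil N/r\rceil-1}\ge\frac12\,2^{N/r}$. At minimum storage the optimal coefficient is $(\ln2)/\e\approx0.255$.

\begin{theorem}[Optimal updates among smallest bases]
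\label{thm:update}
Let $r\to\infty$ and $N/r\to\infty$. Every sequence of $r$-bases $\mathcal G$ of $[N]$ with $|\mathcal G|=(1+o(1))(r/\e)2^{N/r}$ satisfies
\[
 \Delta(\mathcal G)\ge\Bigl(\frac{\ln2}\e-o(1)\Bigr)2^{N/r}.
\]
Some sequence of $r$-bases of that size has $\Delta(\mathcal G)=((\ln2)/\e+o(1))2^{N/r}$.
\end{theorem}
\begin{proof}
The upper bounds on size and degree follow together from Lemma~\ref{lem:uniform} with $d=1$, letting $r_0\to\infty$ and $\varepsilon\to0$ sufficiently slowly.

For the lower bound, put $b=N/r$ and $s=|\mathcal G|$. Eventually $2r\le s\le r2^b$. Call a member \emph{large} if it has more than $2b$ elements. For a uniformly random $S\subseteq[N]$, the expected total size of the large members contained in $S$ is at most
\[
 s\cdot2b\,2^{-2b}\le2N2^{-b}=o(N).
\]
For a collection of members, let $f$ be the size of the union of those that are not large.

Fix $0<\varepsilon<1/4$. Eventually at least half of all sets $S$ are represented by a subfamily of at most $r$ members with $f\ge(1/2-\varepsilon)N$. Different sets have different representing subfamilies. Hence, for some $j\le r$, at least $2^N/(2r+2)$ subfamilies of size $j$ satisfy this inequality.

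Adding members cannot decrease $f$. For $i<r$, a subfamily of size $i$ has $s-i\ge i+1$ extensions by one member, and each extension arises from at most $i+1$ subfamilies. The number of qualifying subfamilies therefore does not decrease as the size rises from $j$ to $r$. Drawing $r$ independent uniform members of $\mathcal G$, we obtain
\[
 \Pr\bigl(f\ge(1/2-\varepsilon)N\bigr)\ge\frac{r!\,2^N}{(2r+2)s^r}=\e^{-o(r)}.
\]

Replacing one draw changes $f$ by at most $2b$. The bounded-differences inequality (McDiarmid, 1989) gives
\[
 \Pr(f\ge\E f+\varepsilon N)\le\exp\Bigl(-\frac{2\varepsilon^2N^2}{r(2b)^2}\Bigr)=\e^{-\varepsilon^2r/2}.
\]
The two estimates force $\E f\ge(1/2-2\varepsilon)N$ eventually. On the other hand, each draw contains a given element with probability at most $\Delta(\mathcal G)/s$, so
\[
 \E f\le N\bigl(1-(1-\Delta(\mathcal G)/s)^r\bigr).
\]
Thus $(1-\Delta(\mathcal G)/s)^r\le1/2+2\varepsilon$. Since $\varepsilon$ was arbitrary, $\Delta(\mathcal G)/s\ge(\ln2-o(1))/r$. Substituting the value of $s$ completes the proof.
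\end{proof}

\section{What the construction establishes}
\label{sec:discussion}

At large read budgets, dividing the facts into separate modules has an asymptotic price. When $r$ and $N/r$ are large, overlapping conjunctions serve the same requests with the same number of reads, using at most about $37\%$ of the storage and $51\%$ of the changed bits of the block cache. In that regime the dimension bound is the only leading-order obstruction to reducing storage.

The result also measures the cost of disjointness. For fixed $r$ and large $N$, disjoint unions need $(1-o(1))r2^{N/r}$ sets (Ellis, 2009). For fixed $r\ge36$, overlapping unions need only $(r/\e+O(\log r))2^{N/r}$. Any proof that blocks are optimal in Erd\H{o}s's problem must therefore use a property of pairwise unions that fails for unions of $36$ sets.

\subsection{Open questions and the limits of the method}

\begin{enumerate}[leftmargin=*,itemsep=4pt]
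\item \emph{Small read budgets.} What is the least $r$ for which blocks are not optimal for large $N$? Our loss of $125r^7(\ln r)^2$ has to be paid from the gain $r^r/r!$, and small $r$ does not provide enough.
\item \emph{The logarithmic term.} Corollary~\ref{cor:fixed} determines the order of the correction to $r/\e$, but not its constant.
\item \emph{Updates without the storage premise.} Can larger bases, or learners that store functions other than conjunctions, change asymptotically fewer than $((\ln2)/\e)2^{N/r}$ bits?
\item \emph{Efficient decomposition.} Is there a base of asymptotically minimum size for which a representation of each request can be found in time polynomial in $N$?
\end{enumerate}

\appendix

\section{Poisson approximation for random unions}
\label{app:poisson}

We use the following case of Theorem~1 of Arratia, Goldstein, and Gordon (1989). Let $(I_\alpha)$ be finitely many indicator variables. Suppose each $\alpha$ has a neighborhood $\mathcal N_\alpha\ni\alpha$ such that $I_\alpha$ is independent of the family $(I_{\alpha'})_{\alpha'\notin\mathcal N_\alpha}$. Put
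\[
 b_1=\sum_\alpha\sum_{\alpha'\in\mathcal N_\alpha}\E I_\alpha\,\E I_{\alpha'},
 \qquad
 b_2=\sum_\alpha\sum_{\alpha'\in\mathcal N_\alpha\setminus\{\alpha\}}\E[I_\alpha I_{\alpha'}].
\]
Then the total variation distance between $\sum_\alpha I_\alpha$ and the Poisson law of the same mean is at most $2(b_1+b_2)$.

\begin{proof}[Proof of Lemma~\ref{lem:poisson}]
All estimates below are uniform over typical $S$. A \emph{candidate} is a pair $\alpha=(E,\iota)$ with $E\in\mathcal E$ and $\iota:E\to[d]$. There are $(\lambda+o(1))2^c$ candidates. Let $R_\alpha$ be the event that $\alpha$ represents $S$.

\emph{One candidate.} Each element is missed by the $r$ selected sets with probability
\[
 \prod_{x\in E}(1-p_{\iota(x)})=\frac{1-\theta}2,\qquad\theta=O(c^{-3/4}),
\]
independently of the other elements. Since $S$ is typical,
\begin{equation}
 \Pr(R_\alpha)=2^{-c}(1+\theta)^{|S|}(1-\theta)^{c-|S|}
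 =2^{-c}\e^{\theta(2|S|-c)+O(\theta^2c)}=(1+o(1))2^{-c}.
 \label{eq:first-moment}
\end{equation}

\emph{Truncation.} Let $J$ be a nonempty proper subset of $E$. Put $\beta=1-|J|/r$ and $\zeta=2^\beta-1\in(0,1)$. Let $Z_{\alpha,J}$ be the conditional probability of $R_\alpha$ given the chains of the vertices in $J$. Write
\[
 w=\prod_{x\in E\setminus J}(1-p_{\iota(x)})=\frac1{1+\zeta}+o(1),
\]
and let $K$ count the elements of $S$ missed by the sets selected on $J$. On the event $R_\alpha$ those sets lie inside $S$, and therefore
\[
 Z_{\alpha,J}=w^{c-|S|}(1-w)^K.
\]

The event $R_\alpha$ imposes a separate condition on each element, so the elements remain independent after conditioning on it. Each element of $S$ is then counted by $K$ with probability
\[
 \frac{2^{\beta-1}(1-2^{-\beta})}{1/2}+o(1)=\zeta+o(1).
\]
By Chebyshev's inequality, $K=(\zeta+o(1))|S|$ with conditional probability $1-o(1)$. In that case
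\[
 \ln\bigl(2^{\beta c}Z_{\alpha,J}\bigr)
 =|S|\bigl[(1-\zeta)\ln(1+\zeta)+\zeta\ln\zeta\bigr]+o(c).
\]
The bracket is strictly less than $(1-\zeta)\zeta+\zeta(\zeta-1)=0$, and $\zeta$ takes only finitely many values. Hence, conditional on $R_\alpha$, with probability $1-o(1)$ we have
\begin{equation}
 Z_{\alpha,J}\le c^{-1}2^{-(1-|J|/r)c}
 \qquad\text{for every nonempty proper }J\subset E.
 \label{eq:truncation}
\end{equation}

Let $I_\alpha$ indicate that both $R_\alpha$ and~\eqref{eq:truncation} hold. By~\eqref{eq:first-moment}, $\E I_\alpha=(1+o(1))2^{-c}$ and $\sum_\alpha\E I_\alpha\to\lambda$. For every nonempty proper $J\subset E$ and every value of its chains,
\begin{equation}
 \E[I_\alpha\mid\text{chains of }J]\le c^{-1}2^{-(1-|J|/r)c}.
 \label{eq:conditional}
\end{equation}
Indeed, either $Z_{\alpha,J}$ is at most the right side, or $I_\alpha$ is forced to vanish.

\emph{Dependent pairs.} Let $\mathcal N_\alpha$ consist of the candidates whose edges meet $E$. The independence hypothesis above then holds. Each neighborhood has $O(2^{c(r-1)/r})$ members, so $b_1=O(2^{-c/r})$.

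Suppose that the edges of $\alpha$ and $\alpha'$ meet in a nonempty proper subset $J$. Given the chains of $J$, the two indicators are independent. Applying~\eqref{eq:conditional} to $\alpha'$ gives
\[
 \E[I_\alpha I_{\alpha'}]\le c^{-1}2^{-(1-|J|/r)c}\,\E I_\alpha.
\]
For given $\alpha$ and $J$, there are $O(2^{(1-|J|/r)c})$ such candidates $\alpha'$. These pairs contribute $O(1/c)$ to $b_2$.

The remaining pairs have the same edge and different levels $\iota\ne\iota'$. After exchanging the candidates if necessary, $\iota'(x)>\iota(x)$ for some $x$. Conditional on $R_\alpha$, each element outside $S$ belongs to $A_x^{\iota'(x)}$ with probability at least $c^{-3/4}$, independently. Thus
\[
 \Pr(R_{\alpha'}\mid R_\alpha)\le(1-c^{-3/4})^{c-|S|}=o(1).
\]
There are $O(2^c)$ such pairs, and by~\eqref{eq:first-moment} they contribute $o(1)$. Hence $b_2=o(1)$.

It follows that $\sum_\alpha I_\alpha$ is within $o(1)$ of $\Poi(\lambda)$ in total variation. With probability at least $1-b_2$, the candidates with $I_\alpha=1$ lie on pairwise disjoint edges. Select all of them in that case, and select none otherwise.
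\end{proof}

\section*{References}
\addcontentsline{toc}{section}{References}
\begingroup\small
\setlength{\parskip}{0.2em}
\newcommand{\entry}{\par\noindent\hangindent=1.5em\hangafter=1 }

\entry Arratia, R., Goldstein, L., \& Gordon, L. (1989). Two moments suffice for Poisson approximations: The Chen--Stein method. \emph{The Annals of Probability}, 17(1), 9--25.

\entry Bloom, B. H. (1970). Space/time trade-offs in hash coding with allowable errors. \emph{Communications of the ACM}, 13(7), 422--426.

\entry Chor, B., \& Goldreich, O. (1988). Unbiased bits from sources of weak randomness and probabilistic communication complexity. \emph{SIAM Journal on Computing}, 17(2), 230--261.

\entry Davydov, A. A., Giulietti, M., Marcugini, S., \& Pambianco, F. (2011). Linear nonbinary covering codes and saturating sets in projective spaces. \emph{Advances in Mathematics of Communications}, 5(1), 119--147.

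\entry de Bruijn, N. G., van Ebbenhorst Tengbergen, C., \& Kruyswijk, D. (1951). On the set of divisors of a number. \emph{Nieuw Archief voor Wiskunde (2)}, 23, 191--193.

\entry Ellis, D. (2009). Note on generating all subsets of a finite set with disjoint unions. \emph{The Electronic Journal of Combinatorics}, 16(1), N16.

\entry Ellis, D., \& Sudakov, B. (2011). Generating all subsets of a finite set with disjoint unions. \emph{Journal of Combinatorial Theory, Series A}, 118(8), 2319--2345.

\entry Frein, Y., L\'ev\^eque, B., \& Seb\H{o}, A. (2008). Generating all sets with bounded unions. \emph{Combinatorics, Probability and Computing}, 17(5), 641--660.

\entry F\"uredi, Z., \& Katona, G. O. H. (2006). 2-bases of quadruples. \emph{Combinatorics, Probability and Computing}, 15(1--2), 131--141.

\entry Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301), 13--30.

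\entry Krivelevich, M., Sudakov, B., \& Vu, V. H. (2003). Covering codes with improved density. \emph{IEEE Transactions on Information Theory}, 49(7), 1812--1815.

\entry McDiarmid, C. (1989). On the method of bounded differences. In J. Siemons (Ed.), \emph{Surveys in Combinatorics, 1989} (pp.\ 148--188). Cambridge University Press.

\entry Wu, Y. (2026). \emph{Representational acquisition under bounded resources}. arXiv:2603.21736.
\par\endgroup

\end{document}
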